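# Distinguishing Markov Equivalent Bayesian Network Structures by Maximizing the Posterior Probability

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks when the posterior probability can tell two Markov equivalent Bayesian network structures apart. We consider Dirichlet priors with a constant hyperparameter, such as the Jeffreys and K2 priors, and variables with a bounded number of values. We define a distance $D$ that counts the parameters moving from one parent set to another. We prove that the large-sample error probability, averaged over the prior, lies between $\frac14e^{-D\log_2D}$ and $\frac12e^{-c_1D}$, where $c_1>0$ does not depend on the graphs. For graphs of bounded degree, two examples already give an error exponentially small in $D$. Thus, as such graphs grow, either two examples separate the structures or no number of examples does. Finally, we show that orienting a whole $d$-tree on $N$ variables with $\alpha$ values each has a threshold at $d\sim\log_\alpha\log N$.

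## 1 Introduction

In this paper, we study what $n$ examples of $N$ discrete variables reveal about the edge directions of a Bayesian network (BN).

Suzuki [13] derived tighter branch and bound rules for finding the structure with the maximum posterior probability. They apply to *strongly regular* priors, whose hyperparameters do not change when parents are added. His paper also states, without proof, that

$$Q^n(X)Q^n(Y|X)=Q^n(Y)Q^n(X|Y),$$

where $Q^n$ is the marginal likelihood. His bounds do not need this identity, and it fails for the Jeffreys prior used in his experiments. For binary variables and the examples $(X,Y)=(0,0),(0,1)$, the two sides are $3/64$ and $2/64$. The search therefore chooses among Markov equivalent structures, and we ask when that choice can be trusted.

The asymmetry itself is well known. Heckerman, Geiger, and Chickering [8] noted it for the K2 prior [4] and studied priors that remove it. MacKay [10, Chapter 35] regarded it as evidence about causal direction, and Dhir, Power, and van der Wilk [5] developed this view for two variables. Dhir et al. [6] extended it to many variables. They showed that the posterior can beat random guessing within an equivalence class, and estimated the error by simulation.

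Guo et al. [7] proved that independent priors on the conditional distributions make the structure identifiable from many data sets, each with newly drawn parameters. The observation that a pair of examples carries directional information appears in their work.

These results do not say for which graphs a *single* data set gives a small error. If the structures differ by reversing vertex-disjoint covered edges, the problem factorizes and is of the kind treated by Kakutani [9]. In general, the reversals interact and their effects can cancel. For example, the direction of a binary chain cannot be found reliably, however long the chain and however large $n$ may be. The direction of a long chain of triangles can be found from two examples.

We obtain three results:

1. Upper and lower bounds on the error for every pair of Markov equivalent structures, in terms of one combinatorial distance $D$. The large-sample error tends to zero if and only if $D\to\infty$.
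2. Sample sizes that do not depend on $N$. Two examples suffice for bounded degree. With at most $d$ parents and $\alpha$ values per variable, $\alpha^{d-1}+1$ examples suffice, and this number is optimal.
3. A threshold for recovering a $d$-tree from its whole equivalence class. In particular, a complete graph is oriented with a bounded expected number of mistakes, although it has $N!$ orientations.

Section 2 introduces the scores, the error probability, and the distance. Section 3 proves the bounds. Section 4 evaluates them on examples, and Section 5 discusses their scope and the remaining questions.

## 2 Preliminaries

This section fixes the notation and recalls the facts that we use. Logarithms are natural unless a base is shown.

### 2.1 Bayesian Network

Let $V=\{1,\dots,N\}$, and let $X_i$ take $\alpha_i$ values, where $2\le\alpha_i\le\alpha$. A set $S\subseteq V$ has $\beta(S):=\prod_{i\in S}\alpha_i$ states, so the empty set has one. For a directed acyclic graph (DAG) $G$ on $V$, let $\Pi_i$ be the parent set of $i$ and $F_i:=\Pi_i\cup\{i\}$ its *family*. Primes refer to a second DAG $G'$.

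Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [15]. An edge $u\to v$ is *covered* if $\Pi_v=F_u$. Chickering [3] proved that two DAGs are equivalent if and only if they are connected by a sequence of covered edge reversals. Checking one reversal shows that equivalent DAGs have the same largest parent set size. It also shows that, for every function $h$ on the subsets of $V$,

$$\sum_i\{h(F_i)-h(\Pi_i)\}=\sum_i\{h(F'_i)-h(\Pi'_i)\}.\tag{1}$$

This is the invariance of Studený's standard imset [12].

### 2.2 Choosing Between Two Structures

Fix $a>0$. Given $G$, the rows $\theta_i(\cdot|y)$ of the conditional probability tables are independent Dirichlet$(a,\dots,a)$ vectors. The Jeffreys and K2 priors correspond to $a=1/2$ and $a=1$. The probability of $n$ complete examples is

$$Q^n_G=\prod_i\prod_y\left\{\frac{\Gamma(\alpha_ia)}{\Gamma(n_i(y)+\alpha_ia)}\prod_x\frac{\Gamma(n_i(x,y)+a)}{\Gamma(a)}\right\},$$

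where $n_i(x,y)$ counts the examples with $(X_i,\Pi_i)=(x,y)$ and $n_i(y)=\sum_xn_i(x,y)$. We write $E_G$ for the expectation over the tables and the examples.

Suppose that the true structure is $G$ or $G'$, each with probability $1/2$, and that its tables are drawn once from the prior. Maximizing the posterior probability has error probability

$$e_n(G,G'):=\frac12\sum\min\{Q^n_G,Q^n_{G'}\},$$

where the sum is over all data sets. No rule has a smaller error. Hence $e_n$ is nonincreasing in $n$, and we denote its limit by $e_\infty$.

### 2.3 A Distance Between Equivalent Structures

Let $m_G(S):=\sum_{i:\Pi_i=S}(\alpha_i-1)$, so that $G$ attaches $\beta(S)m_G(S)$ free parameters to the parent set $S$. For equivalent $G,G'$, put $\Delta:=m_G-m_{G'}$ and

$$D=D(G,G'):=\frac12\sum_S\beta(S)|\Delta(S)|.$$

Taking $h=\beta$ in (1) gives $\sum_S\beta(S)\Delta(S)=0$. Thus $D$ is the number of parameters that must move from one parent set to another, regardless of the child to which they belong. In particular,

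$$\Delta(S)\ne0\ \Longrightarrow\ 2^{|S|}\le\beta(S)\le D.\tag{2}$$

If $G\ne G'$, then $D>0$. Indeed, the edges of $G$ reversed in $G'$ form an acyclic graph, so some variable $i$ loses a child and gains none. Then $\sum_{S\ni i}\Delta(S)>0$.

## 3 Error Bounds

Throughout this section, $G$ and $G'$ are distinct and Markov equivalent. We show that

$$\tfrac14\exp(-D\log_2D)\le e_\infty(G,G')\le\tfrac12\exp(-c_1D),$$

and then turn to small samples and to whole equivalence classes.

### 3.1 A Lower Bound

**Theorem 1** If every parent set has at most $d$ elements, then for all $n$,

$$e_n(G,G')\ge\tfrac14\exp\left(-D\min\{d,\log_2D\}\right).$$

Proof. Positive tables $\theta$ determine a joint distribution $p$ and are determined by it. Let $\mu_G$ be the prior law of $p$. Let $\lambda$ be the image under $\theta\mapsto p$ of the measure $d\theta/\prod_{i,x,y}\theta_i(x|y)$, where $d\theta$ is Lebesgue measure on the free parameters.

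The measure $\lambda$ depends only on the equivalence class. To see this, take a covered edge $u\to v$ and a state $y$ of $\Pi_u$. The change of variables

$$t(x,x')=\theta_u(x|y)\,\theta_v(x'|x,y)$$

maps the corresponding rows onto an open simplex, with Jacobian $\prod_x\theta_u(x|y)^{\alpha_v-1}$. It turns their factor of the measure into $dt/\prod_{x,x'}t(x,x')$, which is symmetric in $u$ and $v$.

The density of $\mu_G$ with respect to $\lambda$ is proportional to $\prod_{i,x,y}\theta_i(x|y)^a$. Put $L(S):=-\sum_y\log p(y)$, summing over the states of $S$. Then $\sum_{x,y}\log\theta_i(x|y)=\alpha_iL(\Pi_i)-L(F_i)$, and (1) gives

$$\log\frac{d\mu_G}{d\mu_{G'}}=\text{constant}+a\sum_S\Delta(S)L(S).\tag{3}$$

We next show that, under either prior,

$$0\le E\,L(S)-\beta(S)\log\beta(S)\le|S|\beta(S)/a.\tag{4}$$

The left inequality follows from the concavity of the logarithm. For the right one, write

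$$p(y)=\sum_{x:\,x_S=y}g(x)\prod_{i\in S}\theta_i(x_i|x_{\Pi_i}),\qquad g(x):=\prod_{i\notin S}\theta_i(x_i|x_{\Pi_i}).$$

Summing in reverse topological order shows that the weights $g(x)$ add up to one. They are independent of the tables of the variables in $S$. Jensen's inequality therefore yields

$$E[-\log p(y)]\le\sum_{i\in S}\{\psi(\alpha_ia)-\psi(a)\}\le\log\beta(S)+|S|/a,$$

where the digamma function satisfies $\log x-1/x\le\psi(x)\le\log x$. This proves (4).

By (2)–(4), the Kullback–Leibler divergences satisfy

$$\begin{aligned}\mathrm{KL}(\mu_G\|\mu_{G'})+\mathrm{KL}(\mu_{G'}\|\mu_G)&=a\sum_S\Delta(S)\{E_GL(S)-E_{G'}L(S)\}\\&\le2D\min\{d,\log_2D\}.\end{aligned}\tag{5}$$

Passing from $p$ to the examples increases neither divergence. We conclude by applying the Bretagnolle–Huber inequality [1], $\sum\min\{Q,Q'\}\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$, to the smaller one. ∎

### 3.2 An Upper Bound

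**Theorem 2** There is $c_1>0$, depending only on $a$ and $\alpha$, such that

$$e_\infty(G,G')\le\tfrac12\exp(-c_1D).$$

The proof combines many tests, each of which inspects two examples on at most four variables.

We generate the data column by column in a topological order, drawing each table just before it is used. For two given examples, let $A_i=1$ if they agree on $X_i$ and $A_i=0$ otherwise, and put $A_S:=\prod_{i\in S}A_i$. If $A_{\Pi_i}=1$, the examples use the same row and agree on $X_i$ with probability $(a+1)/(\alpha_ia+1)$. Otherwise, they use independent rows and agree with probability $1/\alpha_i$. Hence the law of $A_i$ given the earlier columns is

$$b_i(A_i)\,\kappa_i^{A_{\Pi_i}}\,\omega^{A_{F_i}},\tag{6}$$

where

$$b_i(1)=1-b_i(0)=\frac1{\alpha_i},\qquad\kappa_i:=\frac{\alpha_ia}{\alpha_ia+1},\qquad\omega:=\frac{a+1}{a}.$$

A *test* is a pair $(W,W')$ of one of the following types:

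- **Type I.** $W=\{u,v\}$ and $W'=\{z\}$, where $F_u=\Pi_v$, $F_v=F'_z$, and $v\ne z$.
- **Type I′.** The same, with $(G,W)$ and $(G',W')$ exchanged.
- **Type II.** $W=\{u,v\}$ and $W'=\{z,w\}$, where $F_u=F'_w$, $\Pi'_w=\Pi_v$, $F_v=F'_z$, $u\ne w$, $v\ne z$, and $\alpha_v\ne\alpha_w$.

In types I and II, both $u$ and $z$ lie in $\Pi_v$, and they may coincide. We call $B:=\Pi_v\setminus\{u,z\}$ the *context* of the test, and define it symmetrically for type I′. The context is disjoint from $C:=W\cup W'$. The defining equalities give the following property:

> (P) Each $i\in W$ satisfies $B\subseteq\Pi_i\subseteq B\cup C$, and the member of $W$ that comes first in $G$ has parent set $(B\cup C)\setminus W$. The same holds for $W'$ in $G'$.

Consider two examples that agree on $B$. Let $q$ be the product of (6) over $i\in W$. By (P), this is a conditional law of $(A_i)_{i\in W}$ given $(A_i)_{i\in C\setminus W}$. Let $\mathcal P$ be the set of laws $fq$ on $\{0,1\}^C$, where $f$ is any law of $(A_i)_{i\in C\setminus W}$. Define $q'$ and $\mathcal P'$ in the same way from $G'$ and $W'$.

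**Lemma 1** There is $\delta>0$, depending only on $a$ and $\alpha$, with the following property. For each test, some function $T:\{0,1\}^C\to[-1,1]$ has mean at least $\delta$ under every law in $\mathcal P$ and at most $-\delta$ under every law in $\mathcal P'$.

Proof. By symmetry, we consider types I and II. We first show that $\mathcal P$ and $\mathcal P'$ are disjoint.

Suppose that $fq=f'q'$. Both $q$ and $q'$ are positive, and $f,f'$ depend on disjoint sets of coordinates. Thus $f$ and $f'$ are positive everywhere. Since $A_{\Pi_v}=A_uA_z$, formula (6) gives

$$\frac{f'}{f}=\frac q{q'}=\frac{\prod_{i\in W\setminus W'}b_i(A_i)}{\prod_{i\in W'\setminus W}b_i(A_i)}\;\kappa_u^{A_{\Pi_u}}\,\kappa_z^{-A_{\Pi'_z}}\;\tau^{A_uA_z}.$$

Here $\tau=\omega\kappa_v>1$ for type I, and $\tau=\kappa_v/\kappa_w\ne1$ for type II. Apart from $\tau^{A_uA_z}$, each factor, including $f$ and $f'$, is free of $A_u$ or free of $A_z$. Taking logarithms, we obtain $A_uA_z=g+g'$, where $g$ does not depend on $A_u$ and $g'$ does not depend on $A_z$. This is impossible if $u=z$. If $u\ne z$, the mixed difference in these two coordinates gives $1=0$.

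The disjoint compact convex sets $\mathcal P,\mathcal P'$ are strictly separated by a linear functional, which we shift and scale to obtain $T$. The two sets are determined by the type, by whether $u=z$, and by the numbers $\alpha_i$ for $i\in C$. There are finitely many cases, so one $\delta$ serves for all of them. ∎

**Lemma 2** There are tests $(W_j,W'_j)$ with contexts $B_j$, $j=1,\dots,J$, such that the $W_j$ are pairwise disjoint, the $W'_j$ are pairwise disjoint, and

$$\sum_j\beta(B_j)\ge\frac{D}{3\alpha^3}.$$

Proof. We form a directed graph on the subsets of $V$. For each $i$ with $\Pi_i\ne\Pi'_i$, include an *up-step* $\Pi_i\to F_i$ and a *down-step* $F'_i\to\Pi'_i$, both labeled $i$. By (1) applied to indicator functions, each subset has as many incoming as outgoing steps. Hence the steps can be partitioned into closed walks. Consecutive steps have different labels, because equal labels would force $\Pi_i=\Pi'_i$.

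Cut each walk wherever an up-step is followed by a down-step. Each piece, which we call a *valley*, consists of a descending run from a set $U$ to a set $S$ and an ascending run from $S$ to a set $U'$.

The function $\Delta$ is the sum of $(\alpha_i-1)\mathbf 1_{\{\Pi_i\}}$ over the up-steps and $-(\alpha_i-1)\mathbf 1_{\{\Pi'_i\}}$ over the down-steps. In the norm $\|h\|:=\sum_R\beta(R)|h(R)|$, we have $\|\Delta\|=2D$. The norm of each term is the absolute change of $\beta$ along its step. Thus the terms of one valley have total norm at most $\beta(U)+\beta(U')$. We distinguish two cases.

*Both runs are single steps*, labeled $w$ and $v$. If $\alpha_w=\alpha_v$, their terms cancel and we discard the valley. Otherwise, together with the preceding up-step $u$ and the following down-step $z$, they form a test of type II. Both $\beta(U)$ and $\beta(U')$ are at most $\alpha\beta(S)\le\alpha^3\beta(B)$.

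*Some run has at least two steps.* Among such runs, choose one whose upper end has the largest $\beta$. Suppose that it is ascending. Its last two steps $u,v$ and the following down-step $z$ form a test of type I, and $\beta(U')=\beta(F_v)\le\alpha^3\beta(B)$. Either $\beta(U)\le\beta(U')$, or the descending run is a single step and $\beta(U)\le\alpha\beta(S)\le\alpha\beta(\Pi_v)\le\alpha^3\beta(B)$. If the chosen run is descending, we obtain a test of type I′ with the same bounds.

Summing over the valleys, the resulting tests satisfy $D\le\alpha^3\sum\beta(B)$.

Outside its own valley, a test uses at most the last step of the preceding valley and the first step of the following one. Therefore, two tests can share a step only if their valleys are adjacent in a closed walk. Color the valleys with three colors so that distinct adjacent valleys differ, and keep the color with the largest $\sum\beta(B)$. The sets $W$ and $W'$ consist of the labels of the up-steps and down-steps used, respectively, so the required disjointness follows. ∎

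Fix these tests and put $\gamma:=\delta^2/2$. Let $K$ be the number of pairs $(j,y)$ such that the state $y$ of $B_j$ occurs in at least two of the $n$ examples.

**Lemma 3** For all $n$, we have $e_n(G,G')\le\frac12\left(E_G\,e^{-\gamma K}\right)^{1/2}$.

Proof. For each $(j,y)$ counted by $K$, apply the function $T$ of the $j$th test to the first two examples in which $B_j$ has state $y$. Let $Y$ be the sum of these $K$ values.

By (P), if $W_j$ has two members, all parents of the second lie in the family of the first. In a topological order of $G$, we may therefore move the second member to just after the first. Since the $W_j$ are disjoint, we obtain a topological order in which each $W_j$ is consecutive.

Condition on the columns preceding $W_j$. By (P), they determine the pairs of examples selected for test $j$ and their agreements on $C_j\setminus W_j$. They also determine the contributions of all tests that come earlier in this order. Pairs with different states of $B_j$ use different rows of the tables of $W_j$, so they are conditionally independent. Each pair has an agreement law in $\mathcal P$. By Lemma 1 and Hoeffding's lemma, the conditional mean of $e^{-\delta T}$ for each pair is at most $e^{-\delta^2+\delta^2/2}=e^{-\gamma}$.

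Taking conditional expectations successively, and arguing in the same way for $G'$, we obtain

$$E_G\,e^{-\delta Y+\gamma K}\le1,\qquad E_{G'}\,e^{\delta Y+\gamma K}\le1.$$

The Cauchy–Schwarz inequality gives $\sum\sqrt{Q^n_GQ^n_{G'}}\,e^{\gamma K}\le1$. Since

$$\min\{Q^n_G,Q^n_{G'}\}\le\left(\sqrt{Q^n_GQ^n_{G'}}\,e^{\gamma K}\right)^{1/2}\left(Q^n_G\,e^{-\gamma K}\right)^{1/2},$$

a second application proves the lemma. ∎

Proof of Theorem 2. The tables are positive almost surely, so $K\to\sum_j\beta(B_j)$ almost surely as $n\to\infty$. Lemmas 2 and 3 and bounded convergence give the claim with $c_1=\gamma/(6\alpha^3)$. ∎

### 3.3 Bounds for Small Samples

**Theorem 3**

1. If every variable has at most $k$ neighbors, then $e_2(G,G')\le\frac12e^{-c_2D}$, where $c_2>0$ depends only on $a$, $\alpha$, and $k$.
2. If every parent set has at most $d$ elements and $n>\alpha^{d-1}$, then $e_n(G,G')\le\frac12\exp(-c_1D/\alpha^{d-1})$.
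3. For each $d\ge1$ and $n=\alpha^{d-1}$, there are pairs with parent sets of size at most $d$ for which $D\to\infty$ but $e_n$ stays bounded away from zero.

Proof. We begin with the second statement. Each context has at most $\alpha^{d-1}$ states, so some state of each context is repeated. Thus $K\ge J\ge D/(3\alpha^{d+2})$, and Lemma 3 applies.

For the first statement, we likewise have $J\ge D/(3\alpha^{k+2})$. A variable in $B_j$ is a parent of the members of $W_j$, so it belongs to at most $k$ contexts. Each context has at most $k-1$ elements. A greedy choice therefore gives $J_0\ge J/k^2$ tests with pairwise disjoint contexts.

For $n=2$, each $A_i$ equals one with conditional probability at least $1/\alpha$ given the earlier columns. Hence $(A_i)$ stochastically dominates independent Bernoulli$(1/\alpha)$ variables, and $K$ dominates a Binomial$(J_0,\alpha^{-k})$ variable. It follows that

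$$E_G\,e^{-\gamma K}\le\exp\{-J_0\alpha^{-k}(1-e^{-\gamma})\},$$

and Lemma 3 applies again.

For the third statement, let every variable take $\alpha$ values. Take a set $B$ of $d-1$ variables without parents, and $J$ further pairs $u_j,v_j$ with $\Pi_{u_j}=B$ and $\Pi_{v_j}=B\cup\{u_j\}$. Let $G'$ reverse all the edges $u_j\to v_j$, so that $D=J(\alpha-1)\alpha^d$. With a positive probability that does not depend on $J$, the $n$ examples have distinct states on $B$. In that event, each variable outside $B$ has local score $\alpha^{-n}$ in both structures, and $Q^n_G=Q^n_{G'}$. ∎

For bounded degree, Theorems 1 and 3 show that $-\log e_2$ and $-\log e_\infty$ both have order $D$. All examples after the second improve the exponent by at most a constant factor.

### 3.4 Bounds for a Whole Equivalence Class

Let every variable take $\alpha$ values, and let $1\le d<N$. Consider a DAG in which $\Pi_i=\{1,\dots,i-1\}$ for $i\le d$, and $\Pi_i$ consists of $d$ pairwise adjacent earlier variables for $i>d$. Its skeleton is called a *$d$-tree*. Trees ($d=1$), Markov chains of order $d$, and complete graphs ($d=N-1$) are examples.

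Draw the true structure uniformly from the equivalence class $\mathcal M$ of this DAG, and maximize the posterior probability over $\mathcal M$. Let $s_n$ be the probability of recovering the true structure, and $r_n$ the expected number of wrongly directed edges.

**Theorem 4** There is $c_3>0$, depending only on $a$ and $\alpha$, such that:

1. If $\alpha^d\ge c_3\log N$, then $\liminf_ns_n\ge1/c_3$ and $\limsup_nr_n\le c_3$.
2. For all $n$, we have $s_n\le(2d\alpha^{d+1}+\log2)/\log N$.

Thus, for fixed $\varepsilon>0$ and $N\to\infty$, the large-sample probability of exact recovery stays bounded away from zero if $d\ge(1+\varepsilon)\log_\alpha\log N$. It tends to zero if $d\le(1-\varepsilon)\log_\alpha\log N$.

Proof. We claim that all members of $\mathcal M$ have the same $N-d$ families of size $d+1$. We also claim that the other families of each member form a chain $R_1\subset\dots\subset R_d$, with $|R_t|=t$, inside one of these large families.

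Both claims hold for the initial DAG. Whenever they hold, induction on $t$ shows that $R_t$ is the family of the element of $R_t\setminus R_{t-1}$, where $R_0=\emptyset$. A covered edge $u\to v$ has $F_u=R_t$ for some $t\le d$, and $F_v=R_{t+1}$ if $t<d$. Reversing it changes the set of families only by replacing $R_t$ with $R_{t-1}\cup\{v\}\subset F_v$. This preserves both claims.

Next, if two DAGs satisfy $\{F_i:i\in I\}=\{F'_i:i\in I\}$, then $F_i=F'_i$ for all $i\in I$. Indeed, the permutation $\sigma$ of $I$ defined by $F'_{\sigma(i)}=F_i$ sends each variable to itself or to a parent, so it is the identity by acyclicity. In particular, the chain determines the member of $\mathcal M$, and $|\mathcal M|\le N(d+1)!$.

For distinct $G,G'\in\mathcal M$, let $t$ be the largest index with $R_t\ne R'_t$. By (1),

$$D=(\alpha-1)\sum_{j:R_j\ne R'_j}\alpha^j,\qquad\text{so}\qquad\alpha^t\le D\le\alpha^{t+1}.\tag{7}$$

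Fix $G$, and let $r(G,G')$ be the number of reversed edges. For each $t<d$, there are at most $(t+1)!$ choices of $G'$. Taking $I=V\setminus R_{t+1}$ shows that each has $r(G,G')\le(t+1)^2$. For $t=d$, there are at most $N(d+1)!$ choices, each with $r(G,G')\le dN$. If $\alpha^d\ge(8/c_1)\log N$, then $N^2\le e^{c_1\alpha^d/4}$, and hence

$$\sum_{G'\ne G}r(G,G')\,e^{-c_1D(G,G')/2}\le Z:=\sum_{t\ge1}(t+1)^2(t+1)!\,e^{-c_1\alpha^t/4}<\infty.\tag{8}$$

When $G$ is true, $G'$ is chosen with probability at most $2e_n(G,G')$. Theorem 2 and (8) give $\limsup_nr_n\le Z$.

Moreover, $s_n$ is at least the expected posterior probability of the true structure. When $G$ is true, this posterior probability is at least $\big(\sum_{G'\in\mathcal M}\sqrt{Q^n_{G'}/Q^n_G}\big)^{-2}$. The Cauchy–Schwarz inequality gives $E_G\sqrt{Q^n_{G'}/Q^n_G}\le2\sqrt{e_n(G,G')}$. By Jensen's inequality, Theorem 2, and (8), we obtain $\liminf_ns_n\ge(1+2Z)^{-2}$. This proves the first statement.

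For the second, note that the skeleton is chordal. Maximum cardinality search from any vertex of a chordal graph produces an order in which the earlier neighbors of each vertex are pairwise adjacent [14]. Thus every singleton occurs as $R_1$, and $|\mathcal M|\ge N$. By (5) and (7), every pairwise divergence is at most $2d\alpha^{d+1}$. The same bound therefore holds for the mutual information between the structure and the data, and Fano's inequality completes the proof. ∎

## 4 Examples

Table 1 lists the distance for several pairs on binary variables. In the first three rows, $G$ directs every edge toward the larger index and $G'$ reverses every edge. The chain of triangles has cliques $\{1,2,3\},\{3,4,5\},\dots$, with $N$ odd.

Table 1: The number of reversed edges does not determine the error.

| Pair | Reversed edges | $D$ | Error as $N\to\infty$ |
|---|---|---|---|
| Chain | $N-1$ | $2$ | bounded below for all $n$ |
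| Chain of fixed order $d$ | $dN-\binom{d+1}2$ | $2^{d+1}-2$ | bounded below for all $n$ |
| Chain of triangles | $3(N-1)/2$ | $2N$ | $e_n=e^{-\Theta(N)}$ for all $n\ge2$ |
| Complete graph, last two variables exchanged | $1$ | $2^{N-1}$ | $e_\infty=e^{-\Omega(2^N)}$ |

The numbers of values also matter. For a chain and its reversal, $\Delta(\{i\})=\alpha_{i+1}-\alpha_{i-1}$ when $1<i<N$. If these numbers repeat as $2,3,2,3,\dots$, no sample size finds the direction reliably. If they repeat as $2,3,4,2,3,4,\dots$, two examples do so as $N\to\infty$.

When all $\alpha_i$ are equal, (1) and (6) reduce the optimal rule for two examples to a count: *choose the structure with more families on which the two examples agree.* This rule does not depend on $a$.

For the binary chain, we can compute the limiting error exactly.

**Proposition 1** For a binary chain and its reversal under the Jeffreys prior,

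$$\lim_{N\to\infty}e_\infty=1-\frac2\pi.$$

Proof. The infinite sequence of examples determines $p$ almost surely, so $e_\infty$ is the error of the optimal rule that observes $p$. The two priors have equal normalizing constants, and (3) becomes $a\{L(\{1\})-L(\{N\})\}$. Hence the rule takes as the root the end whose marginal $p_i:=p(X_i=1)$ is farther from $1/2$. By symmetry, assume that $X_1$ is the true root.

Replace $p_1$ by an independent uniform variable $\tilde p_1$, and propagate it through the same tables. If $\tilde p_i$ is uniform, the joint table of $(X_i,X_{i+1})$ is Dirichlet$(\frac12,\frac12,\frac12,\frac12)$, so $\tilde p_{i+1}$ is uniform again. This stationarity is known from the study of random stochastic matrices [2]. Moreover,

$$|p_N-\tilde p_N|\le\prod_{i=2}^N|\theta_i(1|1)-\theta_i(1|0)|\to0$$

almost surely. Since $|2\tilde p_N-1|$ is uniform and independent of $p_1$, the probability of success tends to $E|2p_1-1|$. The variable $2p_1-1$ is distributed as the cosine of a uniform angle, so this expectation is $2/\pi$. ∎

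## 5 Concluding Remarks

We determined when the Jeffreys and K2 posteriors reliably distinguish Markov equivalent structures. They do so exactly when the number $D$ of relocated parameters is large, and for bounded degree two examples are then enough.

The error probabilities are averages over the prior. They describe, for instance, simulations in which the table rows are drawn from a fixed symmetric Dirichlet distribution. The bounds quantify the directional information in such data, a discrete counterpart of the effect reported for additive noise simulations in [11]. They give no guarantee for an individual choice of tables. We have also assumed that the equivalence class is known, so Theorem 3 does not say that the class itself can be learned from two examples.

We have not optimized the constants. For unbounded parent sets, the exponents in Theorems 1 and 2 differ by a factor of order at most $\log D$, and we do not know whether it can be removed. Extending Theorem 4 from $d$-trees to arbitrary equivalence classes also remains open.
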